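\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{The cost of a reaction time in multi-player stopping games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhou showed that an $N$-player stopping game on a countable probability space, with uniformly continuous payoffs revealed after the last stop, has a pure $\eps$-Nash equilibrium for every $\eps>0$. The players in that game react to each other instantly. We ask how small $\eps$ can be, in pure strategies, when they need time $h$ to react. If each payoff is bounded and $L$-Lipschitz in the player's own stopping time, the worst-case answer is $(1+o(1))LhN/\log_2N$ as $N\to\infty$. If each payoff is $L$-Lipschitz in each of the $N$ stopping times, the worst-case error is still at least $LhN^{1/5-o(1)}$. Both lower bounds come from deterministic games that satisfy Zhou's assumption. All the bounds also hold in discrete time with step $h$.
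\end{abstract}
\maketitle

\section{Introduction}

Stopping games go back to Dynkin \cite{Dynkin}. In a Dynkin game the first stop ends the play, and equilibria are hard to obtain for more than two players. In continuous time, three players may have no $\eps$-Nash equilibrium for small $\eps$, even if they randomize \cite{LSV}. In discrete time, pure $\eps$-equilibria are known under order conditions on the payoffs \cite{HHM}. With randomization, $\eps$-equilibria exist for three players, and for any number of players if the filtration is conditionally atomless \cite{SST}.

The games of \cite{BZ,Z2,Zd,Z} behave differently. They go on until everybody has stopped, and each player may revise her plan whenever she sees a stop. Zhou \cite{Z} proved that, if the payoffs are uniformly continuous in the stopping times, such a game has a pure $\eps$-Nash equilibrium for every $\eps>0$ and every number $N$ of players. This depends on the players reacting at once. In discrete time, pure equilibria can fail to exist already for two players \cite[Remark 2.6]{Zd}.

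Here we determine how far the theorem of \cite{Z} extends to players who need time $h>0$ to react. The payoffs are bounded, the strategies are pure, and the probability space is countable as in \cite{Z}. Suppose that each payoff is $L$-Lipschitz in the player's own stopping time. Letting the players move in turn suggests an error of $NLh$. Since a single late reaction costs only $Lh$, one may hope for a bound that does not grow with $N$. We show that the worst-case error is
$$(1+o(1))\,\frac{N}{\log_2N}\,Lh,\qquad N\to\infty.$$
The games that attain this bound are covered by \cite{Z}, but their payoffs are very sensitive to the times of the other players. We therefore also consider payoffs that are $L$-Lipschitz in each of the $N$ times, which is the assumption of \cite{Z} with a linear modulus. Even then the worst-case error grows polynomially: it is at least $N^{1/5-o(1)}Lh$. We do not determine the right exponent in this second case.

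The logarithm has the following origin. Suppose that many players are losing by waiting. In one step, some of them can stop together, provided that none would gain much by holding back, and their stopping may make it worthwhile for some others to wait. We show that about $\log_2N$ players per step can always be satisfied in one of these two ways, and that there are games in which no more can. The combinatorial facts behind this, Lemmas \ref{stable} and \ref{mapping}, are variants of the bounds of Erd\H{o}s and Hajnal \cite{EH} and Erd\H{o}s and Spencer \cite{ES} on set mappings. The use of minmax threats to sustain an equilibrium is standard; see \cite{TR,Z}.

We know of no earlier lower bound for these stopping games that grows with $N$. The closest result is due to Azrieli and Shmaya \cite{AS}. It concerns one-shot games with two actions per player, in which one opponent can change a payoff by at most $\delta$. There the worst-case error of a pure equilibrium is $\delta\sqrt N$, up to a factor $O(\sqrt{\log N})$. Their example does not apply directly, because our players can spread their stops over time and watch each other. Our second lower bound does borrow two of its ingredients, a random matrix and a zero-sum identity. We use them to select a member of every large group of players in such a way that few different players are selected when the group is perturbed. Such a rule is a kind of Sperner labeling. Sperner labelings with few labels on each cell of a fine lattice were constructed in \cite{MV}.

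Section 2 describes the game and states the two theorems. Section 3 collects the tools, and Sections 4 and 5 contain the proofs of the theorems.

\section{Setup and the main results}

Let $(\Omega,\cF,(\cF_t)_{t\in[0,\infty]},\PP)$ be a filtered probability space satisfying the usual conditions. As in \cite{Z}, the set $\Omega$ is at most countable and each point has positive probability. Thus $\cF_t$ consists of the unions of its atoms. We write $\E_t[\cdot]:=\E[\cdot|\cF_t]$ and $[N]:=\{1,\dots,N\}$, and $t_{-i}$ is the vector $t$ without its $i$-th coordinate.

For $s\in\R$ and vectors $t,t'$ with entries in $[0,\infty]$, write $t\sim_st'$ if, for each $j$, either $t_j=t_j'$ or $t_j\wedge t_j'>s$. This means that $t$ and $t'$ record the same stops up to time $s$. It always holds when $s<0$.

\begin{definition}
Let $h>0$. A (pure) strategy with reaction time $h$ is a measurable map $\rho:[0,\infty]^{N-1}\times\Omega\to[0,\infty]$ such that $\rho(t,\cdot)$ is a stopping time for each $t$, and
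$$t\sim_{s-h}t'\quad\Longrightarrow\quad\rho(t,\omega)\sim_s\rho(t',\omega),\qquad s\in\R,\ \omega\in\Omega.$$
\end{definition}

Here $\rho(t,\omega)$ is the time at which the player stops if the others stop at the times $t$. This is a delayed form of the non-anticipative strategies in \cite{BZ}. It is also a stopping strategy in the sense of \cite{Z}: at any moment, the player's plan is the value of $\rho$ at the stops seen so far, with $\infty$ in the remaining coordinates.

Let $\rho^1,\dots,\rho^N$ have reaction time $h$. For fixed $\omega$, the map $\Psi(t):=(\rho^i(t_{-i},\omega))_{i\in[N]}$ turns $\sim_{s-h}$ into $\sim_s$. Hence the iterates $\Psi^k(\infty,\dots,\infty)$ no longer change up to time $s$ once $kh>s$, and $\Psi$ has exactly one fixed point $\tau(\omega)$. We call $\tau$ the \emph{outcome}. Two points in the same atom of $\cF_s$ have $\sim_s$-equivalent iterates, so each $\tau_i$ is a stopping time.

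For $i\in[N]$, let $U^i:[0,\infty]^N\times\Omega\to\R$ be bounded, with $U^i(t)$ measurable with respect to $\cF_{t_1\vee\dots\vee t_N}$. Player $i$ wants to maximize
$$u^i(\rho^1,\dots,\rho^N):=\E_0[U^i(\tau)].$$

\begin{definition}
A profile $(\rho^1,\dots,\rho^N)$ of strategies with reaction time $h$ is an $\eps$-Nash equilibrium with reaction time $h$ if, for every $i$ and every stopping time $\sigma$,
$$u^i(\rho^1,\dots,\rho^{i-1},\sigma,\rho^{i+1},\dots,\rho^N)\le u^i(\rho^1,\dots,\rho^N)+\eps.$$
\end{definition}

Here $\sigma$ is viewed as a strategy that ignores the other players. Nothing is lost by testing only such deviations, since any deviation has the same outcome as the stopping time at which the deviator actually stops. In particular, it does not matter whether the deviator also needs time to react.

We work under one of the following conditions, with the convention $|\infty-\infty|=0$.

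\begin{assumption}\label{own}
$|U^i(t)-U^i(t')|\le L|t_i-t_i'|$ for all $i$ and all $t,t'$ with $t_{-i}=t_{-i}'$.
\end{assumption}

\begin{assumption}\label{joint}
$|U^i(t)-U^i(t')|\le L(|t_1-t_1'|+\dots+|t_N-t_N'|)$ for all $i$ and all $t,t'$.
\end{assumption}

The assumption of \cite{Z} has $\eta(|t_1-t_1'|+\dots+|t_N-t_N'|)$ on the right, for some bounded modulus of continuity $\eta$. It holds for all bounded payoffs that are Lipschitz in $t$.

For a game $\Gamma$, let $e(\Gamma,h)$ be the infimum of those $\eps$ for which $\Gamma$ has an $\eps$-Nash equilibrium with reaction time $h$. Let $e_N$ be the supremum of $e(\Gamma,h)/(Lh)$ over all $L,h>0$ and all $N$-player games satisfying Assumption \ref{own}. Define $e_N^*$ in the same way from Assumption \ref{joint}, so that $e_N^*\le e_N$.

\begin{theorem}\label{t1}
As $N\to\infty$,
$$e_N=\frac N{\log_2N}\left(1+O\Big(\frac{\log\log N}{\log N}\Big)\right).$$
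The lower bound already holds for deterministic games whose payoffs are Lipschitz in all the times, with a constant larger than $L$ in the times of the other players.
\end{theorem}

\begin{theorem}\label{t2}
For every $\kappa>0$ and all sufficiently large $N$, we have $e_N^*\ge N^{1/5-\kappa}$. This already holds for deterministic games.
\end{theorem}

\begin{remark}
After rescaling, the examples have payoffs in $[0,1]$ and $L=1$. Those of Theorem \ref{t1} then have no $\frac14$-Nash equilibrium with reaction time $(1+o(1))\log_2N/(4N)$, and those of Theorem \ref{t2} have none with reaction time $N^{-1/5+\kappa}$. With instant reaction, the same games have pure $\eps$-Nash equilibria for all $\eps>0$ by \cite{Z}.
\end{remark}

\begin{remark}
Both theorems also hold in discrete time, where stops are allowed only at $0,h,2h,\dots,\infty$, and the players move simultaneously and see all earlier stops, as in \cite[Section 2]{Zd}. Indeed, Proposition \ref{upper} is proved first for that game. The lower bounds use only the deviations $\sigma=0$ and $\sigma=\infty$, which are available in it.
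\end{remark}

Replacing $U^i(t)$ by $U^i(ht)/(Lh)$ and $\cF_t$ by $\cF_{ht}$, we take $L=h=1$ from now on.

\section{Some auxiliary results}

We begin with the family of deterministic games used in both lower bounds. Let $K\ge1$, and let $J_r=(c_r-\frac12,c_r+\frac12)$ be finitely many intervals with $c_r\in[0,K]$. For each $i$ and $r$, let $g_r^i:[0,\infty]^{N-1}\to[0,\infty)$ depend only on the stops in $J_r$. By this we mean that $g_r^i$ does not change when a coordinate outside $J_r$ is moved to another point outside $J_r$. Define
\begin{equation}\label{game}
U^i(t):=(2K-t_i)^++\min\Big\{(t_i-2K)^+,\ \max_rg_r^i(t_{-i}),\ 4K\Big\}.
\end{equation}
These payoffs lie in $[0,4K]$ and satisfy Assumption \ref{own} with $L=1$.

\begin{lemma}\label{necessary}
Let $\tau$ be the outcome of a $K$-Nash equilibrium of \eqref{game} with reaction time $1$.
\begin{itemize}
\item[(a)] Each player $i$ is either \emph{early}, meaning that $\tau_i\le K$, or \emph{late}, meaning that $\tau_i\ge3K$. If $i$ is late, then $g_r^i(\tau_{-i})\ge K$ for some $r$.
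\item[(b)] If $\tau_i\in J_r$, then $i$ is early and $g_r^i(\tau_{-i})\le3K$.
\end{itemize}
\end{lemma}

\begin{proof}
Stopping at time $0$ pays $2K$. Hence $U^i(\tau)\ge K$, which gives (a).

If $\tau_i\in J_r$, then $\tau_i<3K$, so $i$ is early and $U^i(\tau)\le2K$. Let $\tau'$ be the outcome when she deviates to $\sigma=\infty$. Since $\tau_i\sim_{s-1}\infty$ for $s<\tau_i+1$, induction on $\lfloor s\rfloor$ gives $\tau_{-i}'\sim_s\tau_{-i}$ for all such $s$. Taking $s=c_r+\frac12$, we get $g_r^i(\tau'_{-i})=g_r^i(\tau_{-i})$. The deviation therefore pays at least $g_r^i(\tau_{-i})\wedge4K$, and this cannot exceed $2K+K$.
\end{proof}

The next two lemmas adapt the bounds on set mappings in \cite{EH,ES}.

\begin{lemma}\label{stable}
Let $k\ge1$ be an integer and let $M$ be a finite set with $|M|>k(k-1)2^{k-1}$. Let $F$ assign to each $S\subset M$ a set $F(S)\subset M\setminus S$. Call $S$ \emph{stable} if $i\notin F(S\setminus\{i\})$ for all $i\in S$. Then some stable $S$ satisfies $|S|+|F(S)|\ge k$.
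\end{lemma}

\begin{proof}
Suppose not. Then every $k$-element set is unstable, and so includes a minimal unstable set. Such a set has the form $A\cup\{i\}$, with $A$ stable and $i\in F(A)$.

Draw a uniformly random sequence of $k$ distinct elements of $M$. Fix one position and a set of other positions, which can be done in $k2^{k-1}$ ways. Let $i$ and $A$ be the element and the set found there. Given that $A$ is a particular stable set, the probability that $i\in F(A)$ is at most
$$\frac{k-1-|A|}{|M|-|A|}\le\frac{k-1}{|M|}.$$
The union bound gives $1\le k(k-1)2^{k-1}/|M|$, a contradiction.
\end{proof}

\begin{lemma}\label{mapping}
Let $a$ be the least positive integer with $4^a>4aN\ln N$, so that $2a=\log_2N+O(\log\log N)$. For large $N$, there is a map $f$ from the $a$-element subsets of $[N]$ to $[N]$ such that every $T\subset[N]$ with $|T|\ge2a$ includes an $a$-element set $A$ with $f(A)\in T\setminus A$.
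\end{lemma}

\begin{proof}
It is enough to treat $|T|=2a$. Choose the values of $f$ independently and uniformly. Since $\binom{2a}a\ge4^a/(2a)$, a given $T$ fails with probability
$$(1-a/N)^{\binom{2a}a}\le e^{-4^a/(2N)}<N^{-2a}.$$
There are at most $N^{2a}$ sets $T$.
\end{proof}

The rest of this section is needed only for Theorem \ref{t2}. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{survival}
Let $0<\kappa<1$, and let $0<\alpha\le\frac1{10}$ satisfy $2\alpha\le\Phi(-2/\kappa)$. Let $w_0=1$ and $w_r=(1-\alpha)w_{r-1}+Z_r$, where the $Z_r$ are independent standard normal variables. Then
$$\PP(w_1>0,\dots,w_r>0)\le\tfrac32(1-\alpha+\kappa\alpha)^r.$$
\end{lemma}

\begin{proof}
Fix $w>0$, and put $s=(1-\alpha)w$ and $w'=s+Z_1$. Given $w'\le0$, the variable $-w'$ has density proportional to $e^{-sz}e^{-z^2/2}$ on $z\ge0$, so its mean is at most $\E|Z_1|\le1$. Hence $\E[(w'+2)1_{\{w'\le0\}}]\ge\Phi(-s)$, and
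$$\E\big[(w'+2)1_{\{w'>0\}}\big]\le(1-\alpha)(w+2)+2\alpha-\Phi(-s)\le(1-\alpha+\kappa\alpha)(w+2).$$
The last step uses $2\alpha\le\Phi(-s)$ if $w\le2/\kappa$, and $2\alpha\le\kappa\alpha w$ otherwise. By iteration,
$$\E\big[(w_r+2)1_{\{w_1>0,\dots,w_r>0\}}\big]\le3(1-\alpha+\kappa\alpha)^r,$$
and $w_r+2\ge2$ on this event.
\end{proof}

We now construct the selection rule mentioned in the introduction. A vector in $[0,1]^N$ should be thought of as a group of players with fractional memberships.

\begin{proposition}\label{selection}
Fix $0<\kappa<\frac15$, and put
$$K:=\lfloor N^{1/5-\kappa}\rfloor,\qquad m:=\Big\lfloor\frac N{100K\ln N}\Big\rfloor.$$
For large $N$, there is a map $H:\{y\in[0,1]^N:\|y\|_1\ge m\}\to[N]$ such that
\begin{itemize}
\item[(a)] $H(y)\in\supp y$ for every $y$;
\item[(b)] for every $x\in[0,1]^N$ with $|\supp x|\le3m$, the map $H$ takes at most $N/(5K)$ values on $\{y:\|y-x\|_1\le8K\}$.
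\end{itemize}
\end{proposition}

\begin{proof}
Fix $\alpha$, depending only on $\kappa$, as in Lemma \ref{survival}. Put
$$\Lambda:=\ln N,\qquad D:=9K,\qquad\ell:=\Big\lceil\frac{2\ln K}\alpha\Big\rceil,\qquad\theta_r:=\frac{12r\Lambda^2D}{(1-\alpha)^r\sqrt m}.$$
For large $N$ we have $m\ge K^4$ and $(1-\alpha)^\ell\ge\frac12K^{-2.2}$, and therefore
\begin{equation}\label{room}
(1-\alpha)^\ell m/\Lambda\ge2D.
\end{equation}
Let $A^1,\dots,A^\ell$ be antisymmetric $N\times N$ matrices whose entries above the diagonal are independent standard normal variables. With probability tending to $1$, all the entries are at most $\Lambda$ in absolute value.

\textbf{Part 1}: We define $H$. For nonzero $x\in[0,1]^N$, start from $V_0:=[N]$ and $w_i^0:=1$. For $r=1,\dots,\ell$, let
$$b_j^r:=x_j1_{\{j\in V_{r-1}\}},\qquad Z_i^r:=\frac{(A^rb^r)_i}{\|b^r\|_2},$$
$$w_i^r:=(1-\alpha)w_i^{r-1}+Z_i^r,\qquad V_r:=\{i\in V_{r-1}:w_i^r>0\}.$$
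We write $V_r(x)$, $w_i^r(x)$, and so on, when the vector matters. Antisymmetry gives $\sum_ib_i^rZ_i^r=0$, and passing from $V_{r-1}$ to $V_r$ removes only players with $w_i^r\le0$. By induction,
\begin{equation}\label{conserve}
\sum_{i\in V_r}x_iw_i^r\ge(1-\alpha)^r\|x\|_1.
\end{equation}
In particular $V_r$ meets $\supp x$, so no $b^r$ vanishes and the recursion is well defined.

Let $\|y\|_1\ge m$. Say that player $i$ \emph{rings} at level $r$ if
$$i\in V_{r-1}(y)\cap\supp y\quad\text{and}\quad|w_i^r(y)|\notin(\theta_r,\Lambda].$$
If somebody rings, let $H(y)$ be a player who rings at the lowest level at which this happens. Otherwise let $H(y)$ be any member of $V_\ell(y)\cap\supp y$. Then (a) holds.

Say that $i$ is \emph{flagged} for $x$ if $i\in V_\ell(x)$, or if for some $r\in\{1,\dots,\ell\}$,
$$i\in V_{r-1}(x)\quad\text{and}\quad|w_i^r(x)|\notin(2\theta_r,\Lambda-\theta_r].$$

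\textbf{Part 2}: Suppose that the matrix entries are bounded by $\Lambda$. We show that $H(y)$ is flagged for $x$ whenever $|\supp x|\le3m$, $\|y\|_1\ge m$ and $\|x-y\|_1\le D$. Note that $x\ne0$, because $m>D$.

We claim that if nobody rings at a level below $r$, then
\begin{equation}\label{agree}
\begin{gathered}
V_{r-1}(x)\cap\supp y=V_{r-1}(y)\cap\supp y,\\
|w_i^{r-1}(x)-w_i^{r-1}(y)|\le\theta_{r-1}\quad\text{for all $i$ in this set}.
\end{gathered}
\end{equation}
This is clear for $r=1$. Assume that nobody rings below some $r\le\ell$ and that \eqref{agree} holds. Write $b=b^r(x)$ and $b'=b^r(y)$. Then $|b_j-b_j'|\le|x_j-y_j|$ for every $j$, so $\|b-b'\|_1\le D$. Every $i\in V_{r-1}(y)\cap\supp y$ has $0<w_i^{r-1}(y)\le\Lambda$, so \eqref{conserve} gives $\|b'\|_1\ge(1-\alpha)^rm/\Lambda$. Both $b$ and $b'$ have mass at least $\|b'\|_1-D$ on $\supp x$. By \eqref{room} and the Cauchy--Schwarz inequality,
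$$\|b\|_2\wedge\|b'\|_2\ge\frac{\|b'\|_1-D}{\sqrt{3m}}\ge\frac{(1-\alpha)^r\sqrt m}{4\Lambda}.$$
Next, we have the identity
$$Z_i^r(x)-Z_i^r(y)=\frac{(A^r(b-b'))_i+Z_i^r(y)(\|b'\|_2-\|b\|_2)}{\|b\|_2},$$
and the same identity with $x$ and $y$ exchanged. So, for $i$ in the set in \eqref{agree},
\begin{equation}\label{close}
|Z_i^r(x)|\wedge|Z_i^r(y)|\le2\Lambda\quad\Longrightarrow\quad|w_i^r(x)-w_i^r(y)|\le\theta_{r-1}+\frac{12\Lambda^2D}{(1-\alpha)^r\sqrt m}\le\theta_r.
\end{equation}
There are two cases for such a player $i$.

\textbf{Case 2.1}: $i$ does not ring at level $r$. Then $|w_i^{r-1}(y)|$ and $|w_i^r(y)|$ are at most $\Lambda$, so $|Z_i^r(y)|\le2\Lambda$ and \eqref{close} applies. As $|w_i^r(y)|>\theta_r$, the numbers $w_i^r(x)$ and $w_i^r(y)$ have the same sign. If nobody rings at level $r$, this gives \eqref{agree} for $r+1$, which proves the claim.

\textbf{Case 2.2}: $i$ rings at level $r$. Suppose that $i$ is not flagged for $x$. Then $|w_i^{r-1}(x)|\le\Lambda$ and $2\theta_r<|w_i^r(x)|\le\Lambda-\theta_r$. Thus $|Z_i^r(x)|\le2\Lambda$, and \eqref{close} gives $\theta_r<|w_i^r(y)|\le\Lambda$, a contradiction. Hence $i$ is flagged.

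If somebody rings, Case 2.2 shows that $H(y)$ is flagged. Otherwise \eqref{agree} holds for $r=\ell+1$, so $H(y)\in V_\ell(x)$ is flagged as well.

\textbf{Part 3}: We show that few players are flagged. Fix a nonzero $x$, and condition on the entries $A^r_{jk}$ with $j,k\in\supp x$. These determine all the vectors $b^r$. The variables $Z_i^r$, for $i\notin\supp x$ and $1\le r\le\ell$, are then independent and standard normal. Hence the players outside $\supp x$ are flagged independently, each with the same probability $p$.

If $|w_i^r|$ exceeds both $2\theta_r$ and $\Lambda-\theta_r$, then it exceeds $2\Lambda/3$. This has probability $o(1/N)$, uniformly in $r$, because $w_i^r$ is normal with mean in $[0,1]$ and variance at most $1/\alpha$. Given the earlier levels, the probability that $|w_i^r|\le2\theta_r$ is at most $2\theta_r$. Lemma \ref{survival} therefore gives
$$p\le\tfrac32(1-\alpha+\kappa\alpha)^\ell+3\sum_{r=1}^\ell(1-\alpha+\kappa\alpha)^{r-1}\theta_r+o(\ell/N).$$
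The first term is at most $\frac32K^{-2(1-\kappa)}=o(1/K)$. For $r\le\ell$ we have
$$\Big(\frac{1-\alpha+\kappa\alpha}{1-\alpha}\Big)^r\le e^{2\kappa\alpha\ell}=O(K^{4\kappa}),$$
so the second term is $O(\ell^2\Lambda^2K^{1+4\kappa}/\sqrt m)$. This is $o(1/K)$, because $K^{5+8\kappa}(\ln N)^9=o(N)$. Thus $p=o(1/K)$, uniformly in $x$. Put $s:=N/(10K)$. By the Chernoff bound, for large $N$, the probability that $s$ or more players outside $\supp x$ are flagged is at most $(eNp/s)^s\le e^{-s}$.

Let $\mathcal N$ be the set of nonzero $x\in[0,1]^N$ with $|\supp x|\le3m$ whose coordinates are multiples of $1/N$. Then
$$|\mathcal N|\le(N^2+1)^{3m}\le N^{9m}\le e^{0.9s}.$$
For large $N$ we can therefore fix matrices with entries bounded by $\Lambda$ such that, for every $x\in\mathcal N$, at most $s+3m\le N/(5K)$ players are flagged. Any nonzero $x$ as in (b) is within $\ell^1$-distance $1$ of $\mathcal N$, and $8K+1\le D$. So (b) follows from Part 2. For $x=0$, the ball in (b) does not meet the domain of $H$.
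\end{proof}

\section{Proof of Theorem \ref{t1}}

Throughout this section $N$ is large. The theorem follows from the next two propositions.

\begin{proposition}\label{lower}
Let $a$ be as in Lemma \ref{mapping}. There is a deterministic game $\Gamma$ with bounded Lipschitz payoffs, satisfying Assumption \ref{own} with $L=1$, such that $e(\Gamma,1)\ge N/(2a)-2$.
\end{proposition}

\begin{proof}
Take $f$ from Lemma \ref{mapping}. Call $T\subset[N]$ \emph{crowded} if it includes an $a$-element set $A$ with $f(A)\in T\setminus A$. Every set with at least $2a$ elements is crowded. For $i\notin T$, say that $T$ \emph{rewards} $i$ if $T$ is crowded, or if $|T|=a$ and $f(T)=i$. Then
\begin{equation}\label{inside}
\text{every crowded $T$ has a member $j$ who is rewarded by $T\setminus\{j\}$.}
\end{equation}
Indeed, take $j=f(A)$ if $T=A\cup\{f(A)\}$, and any $j\in T$ outside $A\cup\{f(A)\}$ otherwise.

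Let
$$Q:=\lceil N/(2a)\rceil-1,\qquad\lambda:=1-1/N,\qquad K:=\lambda Q,\qquad C:=4KN,$$
and let $c_r:=(r-\frac12)\lambda$ for $r=1,\dots,Q$. The intervals $I_r:=[c_r-\frac\lambda2,c_r+\frac\lambda2]\subset J_r$ cover $[0,K]$. For $t\in[0,\infty]^N$ and $z\in[\frac\lambda2,\frac12)$, put
$$T_r(z):=\{j:|t_j-c_r|\le z\}.$$
Let $\mu$ be the uniform distribution on $[\frac\lambda2,\frac12)$, and define
$$g_r^i(t_{-i}):=\int C^{\,N-|T_r(z)\setminus\{i\}|}\,1_{\{T_r(z)\setminus\{i\}\text{ rewards }i\}}\,\mu(dz).$$
This function depends only on the stops of the other players in $J_r$. It is Lipschitz, since moving $t_j$ by $\delta$ changes the bounded integrand only on a set of $\mu$-measure at most $2N\delta$. Let $\Gamma$ be the game \eqref{game}.

Suppose that $\Gamma$ has a $K$-Nash equilibrium with reaction time $1$, and let $\tau$ be its outcome. Fix $r$, form the sets $T_r(z)$ at $t=\tau$, and put
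$$\pi(T):=C^{\,N-|T|}\,\mu\{z:T_r(z)=T\}.$$
The sets $T_r(z)$ are nested, so at most one set of each size has $\pi(T)>0$.

Let $T$ be crowded with $\pi(T)>0$, and take $j$ from \eqref{inside}. Then $\tau_j\in J_r$, and Lemma \ref{necessary}(b) gives $C\pi(T)\le g_r^j(\tau_{-j})\le3K$. Consequently
\begin{equation}\label{small}
\sum_{T\text{ crowded}}\pi(T)\le\frac{3KN}C<1.
\end{equation}
It follows that at most $2a-1$ players stop in $I_r$. Otherwise every $T_r(z)$ would be crowded, and the sum in \eqref{small} would be at least $1$.

Now let $i$ be a late player with $g_r^i(\tau_{-i})\ge K$. She belongs to no $T_r(z)$, so $g_r^i(\tau_{-i})$ is the sum of $\pi(T)$ over the sets $T$ that reward her. As $K\ge1$, \eqref{small} shows that $i=f(T)$ for the unique $a$-element set $T$ with $\pi(T)>0$. So there is at most one such player for each $r$.

Summing over $r$ and using Lemma \ref{necessary}(a), we obtain $N\le(2a-1)Q+Q<N$. This contradiction shows that $e(\Gamma,1)\ge K\ge N/(2a)-2$.
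\end{proof}

For the upper bound, put
$$k:=\lfloor\log_2N-5\log_2\log_2N\rfloor,\qquad B:=\lceil\log_2N\rceil,$$
$$d:=\Big\lceil\frac{N/B+1}k\Big\rceil+k^22^k,\qquad R:=(B+1)d.$$
Since $k^22^k\le N/(\log_2N)^3$, we have
$$R=\frac N{\log_2N}\left(1+O\Big(\frac{\log\log N}{\log N}\Big)\right).$$

\begin{proposition}\label{upper}
Every $N$-player game satisfying Assumption \ref{own} with $L=1$ has an $(R+4)$-Nash equilibrium with reaction time $1$.
\end{proposition}

\begin{proof}
We first consider the discrete game, in which a player may stop at a stage $n\in\{0,1,\dots\}$ or never. A \emph{position} at stage $n$ consists of an atom of $\cF_n$ and the record of the stops made before stage $n$. A player is \emph{active} if she has not stopped. A discrete strategy tells her whether to stop at each position at which she is active.

Let $p$ be a position, $i$ an active player and $S$ a set of other active players. We define two numbers, taking expected payoffs conditionally on the atom of $p$.
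\begin{itemize}
\item Suppose that exactly the players in $S\cup\{i\}$ stop at $p$. Let $X^i(p,S)$ be the infimum of the expected payoff of $i$ over the continuation strategies of the others.
\item Suppose that exactly the players in $S$ stop at $p$. Let $Y^i(p,S)$ be the infimum, over the continuation strategies of the others, of the supremum of the expected payoff of $i$ over her own continuation strategies.
\end{itemize}
For each of these infima, fix strategies of the others that attain it up to an error of $1$. We call them the \emph{threat} for that number.

\textbf{Part 1}: We construct a plan. Split the players into $B$ blocks of size at most $N/B+1$. Split the stages into consecutive sessions of $d$ stages, and assign the sessions to the blocks cyclically. At the start of a session, let $M$ be the set of active members of its block.

At stage $n$, let $p_n$ be the position that the plan has reached. For $S\subset M$, put
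$$F(S):=\{i\in M\setminus S:\ Y^i(p_n,S)>X^i(p_n,S)+R+2\}.$$
Let $S_n$ be a stable set maximizing $|S|+|F(S)|$, with ties broken by a fixed order. In the plan, exactly the players in $S_n$ stop at stage $n$. We say that the players in $S_n\cup F(S_n)$ are \emph{examined} at stage $n$, and we remove them from $M$. All these choices are $\cF_n$-measurable.

Let $\tau_i$ be the stage at which $i$ stops in the plan, possibly $\infty$. By construction,
\begin{align}
Y^i(p_n,S_n\setminus\{i\})&\le X^i(p_n,S_n\setminus\{i\})+R+2&&\text{if }n=\tau_i,\label{stops}\\
Y^i(p_n,S_n)&>X^i(p_n,S_n)+R+2&&\text{if $i$ is examined at }n<\tau_i.\label{waits}
\end{align}
By Lemma \ref{stable}, a stage examines at least $k$ players if $|M|\ge k^22^k$, and at least one if $M\ne\emptyset$. So $M$ is empty by the end of each session. For finite $n\le\tau_i$, let $\nu_i(n)$ be the first stage from $n$ on at which $i$ is examined. A player stops only when she is examined, and hence
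\begin{equation}\label{gap}
\nu_i(n)\le\tau_i\wedge(n+R).
\end{equation}

\textbf{Part 2}: We define the strategies. Everybody follows the plan until somebody departs from it. Suppose that the first departure is made by a single player $i$, at stage $n$.
\begin{itemize}
\item If $n=\tau_i$, so that she has failed to stop, the others use the threat for $Y^i(p_n,S_n\setminus\{i\})$ from stage $n+1$ on.
\item If $n<\tau_i$, so that she has stopped too soon, the others follow the plan through stage $\nu:=\nu_i(n)$. If $\nu=\tau_i$, they keep following it forever. If $\nu<\tau_i$, they use the threat for $X^i(p_\nu,S_\nu)$ from stage $\nu+1$ on, as though she had stopped at stage $\nu$.
\end{itemize}
In all situations not covered by these rules, a player does not stop.

\textbf{Part 3}: We show that this is an $(R+3)$-Nash equilibrium of the discrete game. Fix $i$. For $s\in\{0,1,\dots,\infty\}$, let $W(s)$ be her random payoff if she stops at $s$ and the others use these strategies. Put $P_n:=\E_n[W(\tau_i)]$. Let $G$ be the supremum of
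$$\E_n[W(\sigma)]-P_n$$
over all stages $n$, all discrete stopping times $\sigma$, and all atoms of $\cF_n$ on which $\sigma\wedge\tau_i\ge n$. Since the payoffs are bounded, $G$ is finite. We need to show that $G\le R+3$.

Suppose that $i$ is examined at a stage $n<\tau_i$. The strategies of Part 2 are among those allowed in the definition of $Y^i(p_n,S_n)$, so this number is at most $P_n+G$. By \eqref{waits},
\begin{equation}\label{key}
X^i(p_n,S_n)\le P_n+G-R-2.
\end{equation}
Now take a discrete stopping time $\sigma$. There is no gain on $\{\sigma=\tau_i\}$. The complement of this event is the disjoint union, over all stages $n$, of the following two events in $\cF_n$.

\textbf{Case 3.1}: $\{\tau_i=n<\sigma\}$. The plan is one of the continuations allowed in the definition of $X^i(p_n,S_n\setminus\{i\})$, so this number is at most $P_n$. By \eqref{stops},
$$\E_n[W(\sigma)]\le Y^i(p_n,S_n\setminus\{i\})+1\le P_n+R+3.$$

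\textbf{Case 3.2}: $\{\sigma=n<\tau_i\}$. Let $\nu=\nu_i(n)$. The others stop at the same times whether $i$ stops at $n$ or at $\nu$. By Assumption \ref{own} and \eqref{gap}, $W(n)\le W(\nu)+R$. On $\{\nu=\tau_i\}$ we have $W(\nu)=W(\tau_i)$. For each stage $q\ge n$, on the event $\{\nu=q<\tau_i\}\in\cF_q$, \eqref{key} gives
$$\E_q[W(q)]\le X^i(p_q,S_q)+1\le P_q+G-R-1.$$
Taking conditional expectations, we get
$$\E_n[W(\sigma)]\le P_n+R+(G-R-1)^+=P_n+\max\{R,G-1\}.$$

Summing over these events gives $G\le\max\{R+3,G-1\}$. As $G$ is finite, $G\le R+3$.

\textbf{Part 4}: We return to continuous time. Each player rounds the times of the others up to integers and applies her discrete strategy. Her decision at stage $n$ uses only the stops made up to time $n-1$, so this strategy has reaction time $1$. If player $i$ deviates to a stopping time $\sigma$, the others stop at the same times as they do against the discrete stopping time $\lceil\sigma\rceil$. By Assumption \ref{own}, her payoff is at most $W(\lceil\sigma\rceil)+1$. Her expected gain is therefore at most $R+4$.
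\end{proof}

\section{Proof of Theorem \ref{t2}}

Fix $0<\kappa<\frac15$ and a large $N$, and take $K$, $m$ and $H$ from Proposition \ref{selection}. For $r=0,1,\dots,2K$, let $c_r:=r/2$, and define $x^r(t)\in[0,1]^N$ by
$$x_j^r(t):=(1-2|t_j-c_r|)^+.$$
Then $x_j^r(t)>0$ exactly when $t_j\in J_r$, and
\begin{equation}\label{unity}
\sum_{r=0}^{2K}x_j^r(t)=1\qquad\text{if }t_j\le K.
\end{equation}
Let $x^{r,i}(t_{-i})$ be $x^r(t)$ with its $i$-th coordinate replaced by $0$, and put
$$g_r^i(t_{-i}):=\Big(4K-\tfrac12\dist\big(x^{r,i}(t_{-i}),H^{-1}(i)\big)\Big)^+.$$
The distance is taken in $\|\cdot\|_1$, and $g_r^i:=0$ if $H^{-1}(i)$ is empty. The function $g_r^i$ depends only on the stops in $J_r$, and it is $1$-Lipschitz in each coordinate. Hence the game \eqref{game} satisfies Assumption \ref{joint} with $L=1$. The next result gives $e_N^*\ge\lfloor N^{1/5-\kappa}\rfloor$. As $\kappa$ is arbitrary, Theorem \ref{t2} follows.

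\begin{proposition}
This game has no $K$-Nash equilibrium with reaction time $1$.
\end{proposition}

\begin{proof}
Suppose that $\tau$ is the outcome of such an equilibrium, and write $x^r:=x^r(\tau)$.

We first count the early players. Suppose that $\|x^r\|_1\ge m$ for some $r$, and let $i:=H(x^r)$. By Proposition \ref{selection}(a), $\tau_i\in J_r$. The vector $x^{r,i}(\tau_{-i})$ is within distance $1$ of $x^r\in H^{-1}(i)$, so $g_r^i(\tau_{-i})\ge4K-\frac12>3K$. This contradicts Lemma \ref{necessary}(b). Hence $\|x^r\|_1<m$ for all $r$. By \eqref{unity}, there are at most $(2K+1)m$ early players.

Next we count the late players. Each $j\in\supp x^r$ is early, and only the indices $r-1$, $r$ and $r+1$ can contribute to her sum \eqref{unity}. Thus $|\supp x^r|\le3m$. If $i$ is late, then $x^{r,i}(\tau_{-i})=x^r$ for all $r$. By Lemma \ref{necessary}(a), there is an $r$ with
$$\dist\big(x^r,H^{-1}(i)\big)\le6K<8K.$$
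By Proposition \ref{selection}(b), each $r$ accounts for at most $N/(5K)$ late players.

Every player is early or late, so
$$N\le(2K+1)\Big(m+\frac N{5K}\Big)\le3K\Big(\frac N{100K}+\frac N{5K}\Big)<N,$$
a contradiction.
\end{proof}

\end{document}
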